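# Two-Pass Monte-Carlo Algorithms for Approximate Matrix Multiplication with Near-Optimal Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

The entries of $q\ge2$ matrices of stable rank at most $\rho$ are stored externally in arbitrary order, and their product is $m\times p$. We show that two passes suffice to approximate the product, with probability $0.999$, to 2-norm error $\epsilon$ times the product of the 2-norms. The memory used is
$$O\big((m+p)\rho\,\epsilon^{-2/q}+q^5\rho^2\epsilon^{-2}\log^3(2\rho/\epsilon)\big)$$
words. The algorithm writes an accurate sketch of the product as a telescoping sum of cruder ones and approximates each term at a different rank. We also prove lower bounds when $m=p\ge\rho$, $\epsilon$ is small and the inner dimensions are large. One pass needs $\Omega(m\rho/\epsilon^2)$ bits. For fixed $q$, no constant number of passes improves on our memory by more than logarithmic factors, even with a write-only output tape. Analogous bounds hold for the Frobenius norm, with $q-1$ in place of $q$. As a consequence, the 2-norm bound of Drineas and Kannan's second algorithm cannot be attained in linear space with a constant number of passes.

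## 1 Introduction

Similarity scores in information retrieval are often entries of a product of large matrices, such as query-by-user times user-by-document, or a power of $AA^T$. The factors typically sit in external memory as unsorted lists of triples $(i,j,A_{ij})$. Drineas and Kannan [13] approximate $AB$ in this setting with two passes and memory for $s$ columns of $A$ and $s$ rows of $B$. Their error is $\|A\|_F\|B\|_F/\sqrt s$, and they remark that the method extends to more factors.

Sarlós [23] later obtained the same error in one pass, which made the second pass look superfluous. We ask what it is worth. Can two passes achieve something that one cannot? Do three achieve more, and does a product of $q$ matrices call for $q$ passes?

We write $|X|_2$ for the 2-norm and $\|X\|_F$ for the Frobenius norm. For an integer $k\ge1$ put
$$\nu_k(X)=\max\{|X|_2,\ \|X\|_F/\sqrt k\}.$$
Throughout, $M=A_1A_2\cdots A_q$ is $m\times p$, the integer $\rho\ge1$ is a parameter, and $\Lambda=\prod_i\nu_\rho(A_i)$. For $\rho=1$, $\Lambda$ is the product of the Frobenius norms, as in [13]. If every stable rank $\|A_i\|_F^2/|A_i|_2^2$ is at most $\rho$, then $\Lambda$ is the product of the 2-norms.

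An algorithm with output $P$ is *$\epsilon$-accurate in the 2-norm* if, for every input, $|P-M|_2\le\epsilon\Lambda$ with probability at least $0.999$. It is *$\epsilon$-accurate in the F-norm* if the same holds for $\|P-M\|_F\le\epsilon\sqrt\rho\,\Lambda$.

**Theorem 1** *Let $q\ge2$ and $0<\epsilon\le1$. There is an algorithm that makes two passes over the entries of $A_1,\dots,A_q$, in any order, is $\epsilon$-accurate in the 2-norm, and uses*
$$O\big((m+p)\rho\,\epsilon^{-2/q}+q^5\rho^2\epsilon^{-2}\log^3(2\rho/\epsilon)\big)$$
*words of memory. For $q\ge3$ the same holds in the F-norm, with $\epsilon^{-2/(q-1)}$ in place of $\epsilon^{-2/q}$.*

Take $q=2$ and $\rho=1$. We then get error $\|A\|_F\|B\|_F/s$ with $O(s(m+p)+s^2\log^3 2s)$ words. This is the rate that Drineas and Kannan conjectured for their estimator $SS^T$ of $AA^T$. That estimator does not attain it: for $A=I_2$ its mean squared 2-norm error is $1/s$. A different estimator attains it with the same number of passes. In particular, when $m,p\le1/\epsilon$, the whole product costs about as much memory as one inner product.

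**Theorem 2** *There is an absolute constant $\epsilon_0>0$ such that the following holds. Let $q\ge2$, $m=p\ge\rho$ and $\epsilon\le\epsilon_0$, and let all inner dimensions be at least $\rho/\epsilon^2$. An $\epsilon$-accurate algorithm with $t$ passes and $S$ bits of memory satisfies*
$$tS=\Omega\big(m\rho\,\epsilon^{-2/q}+\rho^2\epsilon^{-2}\big)\qquad\text{in the 2-norm,}$$
$$tS=\Omega\big(m\rho\,\epsilon^{-2/(q-1)}+\rho^2\epsilon^{-2}\big)\qquad\text{in the F-norm.}$$
*If $t=1$, then $S=\Omega(m\rho/\epsilon^2)$ in either norm. These bounds hold for entries in $\{0,\pm1\}$, and even if $P$ is written during the passes to a write-only tape.*

So for fixed $q$ and $m\gg\rho$, the second pass gives a polynomial saving, and any further constant number of passes saves only logarithmic factors. The single exception is two factors in the F-norm, the case of Theorem 1 of [13]. There one pass already achieves $O((m+p)\rho/\epsilon^2)$ words [23, 9].

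The second algorithm of [13] samples each entry of $AB$ independently. For $m=p$ and entries in $[-1,1]$ its 2-norm error is $O(n\sqrt{m/s})$, but it stores both matrices. The last open problem of [13] asks for this bound in linear space. In their model of passes over external memory, the answer is as follows.

**Corollary 3** *Let $A$ be $m\times n$ and $B$ be $n\times m$, with entries in $[-1,1]$, and let $1\le s\le m/\log^6(2m)$. Two passes and $O(m^{3/2}\sqrt s)$ words give $|P-AB|_2\le n\sqrt{m/s}$ with probability $0.999$. If $n\ge\sqrt{sm}$ and $m$ is large, any $t$-pass algorithm that achieves this error up to a constant factor, with that probability, needs $\Omega(m^{3/2}\sqrt s/t)$ bits.*

The idea is easiest to see for two factors of Frobenius norm 1. A sketch of width $w$ estimates $AB$ with Frobenius error about $1/\sqrt w$. In two passes we can compute a rank-$r$ approximation of this estimate, using $rw$ words besides the output. Error $\epsilon$ calls for $w=\epsilon^{-2}$ and $r=\epsilon^{-1}$, so $rw=\epsilon^{-3}$. However, the *difference* between the estimates of widths $w$ and $w/2$ has Frobenius norm only $O(1/\sqrt w)$. Rank $1/(w\epsilon^2)$ therefore suffices to approximate it to 2-norm error $O(\epsilon)$. Every term of the telescoping sum then costs $\epsilon^{-2}$ words.

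For entries in arbitrary order, the best general 2-norm bound we know of is that of Cohen, Nelson and Woodruff [10]. For two factors, their sketch has $O((m+p)\rho/\epsilon^2)$ words. Clarkson and Woodruff [9] proved a one-pass lower bound for $q=2$ and $\rho=1$, and the last bound of Theorem 2 is a routine adaptation, included for contrast. Frequent Directions [20] and Co-occurring Directions [21] reach the rate $1/s$, but they need each column of $A$ to arrive whole, together with the corresponding row of $B$. The one- and two-pass methods of [28, 5] have costs that depend on a condition number of the product.

Two-pass low-rank approximation of a single matrix in $O(mk)+\mathrm{poly}(k/\epsilon)$ words is in [6]. Composing sketches in that spirit gives the first term of Theorem 1, but with a polynomially larger second term, such as the $\epsilon^{-3}$ above. Sampling or sketching between consecutive factors appears in [12, 14, 1, 16], and in [7] with a number of passes that grows with the length of the product.

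Our low-rank step is the two-sided sketch of [9, 26]. The telescoping sum is the multilevel idea of Heinrich [17] and Giles [15], which Wu and Polydorides [29] applied to expectations of functions of random matrix products. Our contribution is to trade rank against width across the levels, and to prove that the resulting memory is optimal up to logarithmic factors.

## 2 The two-pass algorithm

Let $\tau_k(X)$ be the Frobenius distance from $X$ to the matrices of rank at most $k$. Then $\tau_{a+b}(X+Y)\le\tau_a(X)+\tau_b(Y)$. Also, $\nu_k$ is a norm and $\nu_k(UXV)\le|U|_2\,\nu_k(X)\,|V|_2$.

A *sign matrix of width $w$* has $w$ columns and independent uniform entries $\pm1/\sqrt w$. We use the following fact.

**Fact** *There is an absolute integer constant $c_0\ge1$ with the following property. Let $X$ be fixed, let $T$ be a sign matrix of width $w$, let $k\ge1$ and $u\ge0$, and put $\eta=c_0\sqrt{(k+u)/w}$. With probability at least $1-e^{-u}$,*
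$$\nu_k(XT)\le(1+\eta)\,\nu_k(X).$$
*If the rows of $X$ are orthonormal and number at most $k$, then with the same probability $|x^TXT|\ge(1-\eta)|x|$ for all $x$.*

Indeed, Theorem 1.4 of [19], applied to the ellipsoid $\{X^Tx:|x|\le1\}$, shows that with probability $1-e^{-u}$
$$\sup_{|x|\le1}\big||x^TXT|-|x^TX|\big|\le C(\|X\|_F+\sqrt u\,|X|_2)/\sqrt w.$$
Theorem 2.1 of [22], applied to the linear map from the signs to $XT$, shows that with probability $1-2e^{-u}$
$$\|XT\|_F\le\|X\|_F+C\sqrt{u/w}\,|X|_2.$$
Replacing $u$ by $u+\ln3$ gives the Fact.

The algorithm has a rank parameter $k=2^L\rho$, where $L\ge0$ is an integer. With a large absolute constant $c_1$, set
$$\theta=c_1\epsilon^{-2}\log_2^2(2k),\qquad b=2\lceil\log_2 2\rho\rceil,$$
and for $\ell=0,\dots,L$ set
$$k_\ell=2^\ell\rho,\qquad w_\ell=3c_0^2q^2k_\ell,\qquad N_\ell=\lceil\theta/4^\ell\rceil,\qquad r_\ell=6k_\ell.$$
Note that $2\le b\le2\rho$.

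- **For $\ell=0,\dots,L$ independently**, let $X_\ell$ be the average of $N_\ell$ independent copies of
$$Z=A_1T_1T_1^TA_2T_2T_2^T\cdots T_{q-1}T_{q-1}^TA_q.$$
The $T_i$ are independent sign matrices of width $w_\ell$, except that the entries within each $T_i$ need only be $2b$-wise independent.
- Put $D_\ell=X_\ell-X_{\ell+1}$ for $\ell<L$, and $D_L=X_L$.
- Draw independent sign matrices $\Omega_\ell$ of width $d_\ell=16c_0^2r_\ell$ and $\Psi_\ell^T$ of width $8c_0^2d_\ell$. Compute $D_\ell\Omega_\ell$ and $\Psi_\ell D_\ell$.
- Return, in factored form, $P=\sum_{\ell=0}^L\widehat D_\ell$, where
$$\widehat D_\ell=(D_\ell\Omega_\ell)\,(\Psi_\ell D_\ell\Omega_\ell)^+\,(\Psi_\ell D_\ell).$$

Here $^+$ is the Moore–Penrose inverse. The matrices $X_\ell$ and $D_\ell$ are never formed. Write $Z=C_1C_2\cdots C_q$, where
$$C_1=A_1T_1,\qquad C_i=T_{i-1}^TA_iT_i\quad(1<i<q),\qquad C_q=T_{q-1}^TA_q.$$

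**Lemma 1** *The algorithm can be run in two passes with*
$$O\big(k(m+p)+q^5(k^2+\rho^2\epsilon^{-2}\log^3 2k)\big)$$
*words of memory. The rank of $P$ is $O(k)$.*

**Proof:** We store all $\Omega_\ell$ and $\Psi_\ell$, in $O(k(m+p))$ words. Each $T_i$ is generated from a seed of $O(b)$ words.

A copy of $Z$ at level $\ell$ contributes to $D_j$ only for $j\in\{\ell-1,\ell\}$. In the first pass we accumulate, for this copy and these $j$, the matrices
$$\Psi_jC_1,\qquad C_2,\ \dots,\ C_{q-1},\qquad C_q\Omega_j.$$
Each is linear in a single factor, so the order of the entries does not matter. Each has $O(w_\ell^2)$ entries. The total is
$$\sum_\ell O(qN_\ell w_\ell^2)=O\big(q^5(\rho^2\theta(L+1)+k^2)\big).$$

Now $D_j\Omega_j=A_1\Gamma_j$, where $\Gamma_j$ is a known linear combination of the matrices $T_1C_2\cdots C_{q-1}(C_q\Omega_j)$. Any row of $\Gamma_j$ can be computed from what we have stored. In the second pass, on reading the entry $x$ in position $(a,a')$ of $A_1$, we add $x$ times row $a'$ of $\Gamma_j$ to row $a$ of $D_j\Omega_j$. Symmetrically, we obtain $\Psi_jD_j$ from the entries of $A_q$. These matrices occupy $O(k(m+p))$ words, and the rank of $P$ is at most $\sum_\ell d_\ell=O(k)$. ◇

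A word holds one real number, but no precision is hidden in this convention. Suppose the entries are integers, and let $n$ bound their magnitudes, all dimensions, $q$, $k$ and $1/\epsilon$. Up to known scale factors, every stored number is an integer of $O(q\log n)$ bits. The Moore–Penrose inverse of an integer matrix is computable in NC [11, 4]. So the entries of $P$ can be written out to inverse-polynomial precision with polylogarithmic extra space.

## 3 Error bounds

We prove a bound that adapts to the spectrum of the product, and deduce Theorem 1 from it.

**Theorem 4** *Let $q\ge2$, $k=2^L\rho$ and $0<\epsilon\le1$. With probability at least $0.999$, the output of the algorithm satisfies*
$$|P-M|_2\le16\,\tau_k(M)/\sqrt k+\epsilon\Lambda,$$
*and, if $q\ge3$, also*
$$\|P-M\|_F\le16\,\tau_k(M)+\epsilon\sqrt\rho\,\Lambda.$$

Scaling one factor scales $P$, $M$ and $\Lambda$ equally, and a zero factor gives $P=0$. So in this section we assume $\nu_\rho(A_i)=1$ for all $i$. Every nonempty product of consecutive factors then has squared Frobenius norm at most $\rho$.

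### 3.1 The estimates at each level

Put $E_\ell=X_\ell-M$ and $\delta_\ell=\tau_{2k_\ell}(E_\ell)$. The first lemma bounds the variance. It also shows that, with three or more factors, most of the error at the crude levels has low rank.

**Lemma 2** *We have $\mathbb E X_\ell=M$ and $\mathbb E\,\delta_\ell^2\le\mathbb E\|E_\ell\|_F^2\le2k_\ell/\theta$. If $q\ge3$, then $\mathbb E\,\delta_\ell^2\le2\rho/\theta$.*

**Proof:** Let $w=w_\ell$ and $T_iT_i^T=I+\Delta_i$. Then $\mathbb E\Delta_i=0$. For fixed vectors $y,z$, four-wise independence gives
$$\mathbb E(y^T\Delta_iz)^2=\frac1w\Big(|y|^2|z|^2+\langle y,z\rangle^2-2\sum_jy_j^2z_j^2\Big)\le\frac2w|y|^2|z|^2.$$
Hence $\mathbb E\|X\Delta_iY\|_F^2\le(2/w)\|X\|_F^2\|Y\|_F^2$ for fixed matrices $X,Y$.

Expand $Z-M=\sum_JZ_J$ over the nonempty sets $J\subseteq\{1,\dots,q-1\}$. Here $Z_J$ is the product $A_1\cdots A_q$ with $\Delta_i$ inserted after $A_i$ for each $i\in J$. The $Z_J$ have mean zero and are uncorrelated. The inserted matrices cut the product into $|J|+1$ segments, so repeated use of the inequality above gives
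$$\mathbb E\|Z_J\|_F^2\le\rho\,(2\rho/w)^{|J|}.$$
Let $x=2(q-1)\rho/w$, so that $x\le2^{-\ell}$. Summing over $J$ gives $\mathbb E\|Z-M\|_F^2\le\rho(e^x-1)\le2\rho\,2^{-\ell}$. Dividing by $N_\ell\ge\theta/4^\ell$ proves the first bound.

Now let $q\ge3$. Let $U$ be the orthogonal projection that removes the top $k_\ell$ left singular vectors of $A_1$. Let $V$ do the same for the right singular vectors of $A_q$. Both $|UA_1|_2^2$ and $|A_qV|_2^2$ are at most $\rho/k_\ell=2^{-\ell}$.

If $|J|=1$, one of the two segments contains at least two factors. After multiplication by $U$ or $V$, its squared Frobenius norm is at most $2^{-\ell}\rho$. So the terms $UZ_JV$ with $|J|=1$ have total second moment at most $\rho x\,2^{-\ell}$. The terms with $|J|\ge2$ contribute at most $\rho(e^x-1-x)\le\rho x^2$. Therefore
$$\mathbb E\|UE_\ell V\|_F^2\le2\rho\,4^{-\ell}/N_\ell\le2\rho/\theta.$$
Finally, $E_\ell-UE_\ell V$ has rank at most $2k_\ell$, so $\delta_\ell\le\|UE_\ell V\|_F$. ◇

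For the most accurate level we also need a 2-norm bound.

**Lemma 3** $\ \mathbb E|E_0|_2^2\le16e^4b/\theta$.

For $\rho=1$ this follows from Lemma 2. The general case is proved in the Appendix.

### 3.2 The low-rank step

The next lemma is the usual analysis of a two-sided sketch [9, 10, 26], carried out in the norm $\nu_r$.

**Lemma 4** *Let $D$ be fixed. Let $\Omega$ and $\Psi^T$ be independent sign matrices of widths $d=16c_0^2r$ and $8c_0^2d$, and put $\widehat D=D\Omega(\Psi D\Omega)^+\Psi D$. With probability at least $1-4e^{-2r}$,*
$$\nu_r(D-\widehat D)\le16\,\tau_r(D)/\sqrt r.$$

**Proof:** Put $\beta=\tau_r(D)/\sqrt r$. Let the columns of $V$ be the top $2r$ right singular vectors of $D$, or all of them if there are fewer. Let $R=D(I-VV^T)$. Then $\|R\|_F\le\tau_r(D)$ and $|R|_2=\sigma_{2r+1}(D)\le\beta$, so $\nu_r(R)\le\beta$.

We apply the Fact four times with $u=2r$. In each application $\eta\le1/2$.

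The first two applications show that $V^T\Omega$ has a right inverse $(V^T\Omega)^+$ of norm at most 2, and that $\nu_r(R\Omega)\le\frac32\beta$. Thus
$$F:=D-D\Omega(V^T\Omega)^+V^T=R-R\Omega(V^T\Omega)^+V^T$$
satisfies $\nu_r(F)\le4\beta$.

Let $Q$ be an orthonormal basis of the column space of $D\Omega$. It has at most $d$ columns, and both $Q$ and $F$ are independent of $\Psi$. The other two applications show that $\Psi Q$ has a left inverse $(\Psi Q)^+$ of norm at most 2, and that $\nu_r(\Psi F)\le6\beta$.

Write $D\Omega=QW$, where $W$ has full row rank. Then $(\Psi QW)^+=W^+(\Psi Q)^+$, so $\widehat D=Q(\Psi Q)^+\Psi D$. The matrix $I-Q(\Psi Q)^+\Psi$ annihilates $Q$, and the columns of $D-F$ lie in the span of $Q$. Hence
$$D-\widehat D=F-Q(\Psi Q)^+\Psi F,$$
which has $\nu_r$-norm at most $4\beta+12\beta$. ◇

### 3.3 Summing the levels

**Proof of Theorem 4:** Since $\sum_\ell D_\ell=X_0$,
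$$P-M=E_0+\sum_{\ell=0}^L(\widehat D_\ell-D_\ell).$$
For $\ell<L$ we have $D_\ell=E_\ell-E_{\ell+1}$ and $r_\ell=2k_\ell+2k_{\ell+1}$. So $\tau_{r_\ell}(D_\ell)\le\delta_\ell+\delta_{\ell+1}$. At the last level, $D_L=M+E_L$ gives $\tau_{r_L}(D_L)\le\tau_k(M)+\delta_L$.

Condition on the $D_\ell$ and apply Lemma 4 at every level. The total failure probability is at most $\sum_\ell4e^{-12\cdot2^\ell}<10^{-4}$. Outside this event, using $1/\sqrt6+1/\sqrt3<1$,
$$|P-M|_2\le\frac{16\,\tau_k(M)}{\sqrt k}+\Big(|E_0|_2+16\sum_\ell\frac{\delta_\ell}{\sqrt{k_\ell}}\Big),$$
$$\|P-M\|_F\le16\,\tau_k(M)+\Big(\|E_0\|_F+32\sum_\ell\delta_\ell\Big).$$

By Lemmas 2 and 3, the first bracket has expectation $O((\sqrt b+L+1)/\sqrt\theta)$. For $q\ge3$, the second has expectation $O((L+1)\sqrt{\rho/\theta})$. Both $b$ and $L+1$ are at most $4\log_2(2k)$. So these expectations are $O(\epsilon/\sqrt{c_1})$ and $O(\epsilon\sqrt{\rho/c_1})$ respectively. Markov's inequality finishes the proof when $c_1$ is large enough. ◇

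**Proof of Theorem 1:** Horn's inequality for the singular values of a product [18, §3.3], followed by Hölder's inequality, gives
$$\sum_j\sigma_j(M)^{2/q}\le\sum_j\prod_i\sigma_j(A_i)^{2/q}\le\prod_i\|A_i\|_F^{2/q}\le\rho.$$
Hence $\sigma_{k+1}(M)\le(\rho/k)^{q/2}$, and
$$\tau_k(M)^2\le\rho\,\sigma_{k+1}(M)^{2-2/q}\le\rho\,(\rho/k)^{q-1}.$$

Run the algorithm with accuracy $\epsilon/2$. For the 2-norm, take the least $k=2^L\rho$ with $k\ge\rho(32/\epsilon)^{2/q}$. For the F-norm, take the least such $k$ with $k\ge\rho(32/\epsilon)^{2/(q-1)}$. Theorem 4 gives the accuracy. In both cases $k=O(\rho/\epsilon)$, so Lemma 1 gives the memory. ◇

Each entry is processed in time polynomial in $q$, $k$ and $1/\epsilon$. For $q=2$ and $\rho=1$ this can be reduced to $O(k)$ operations. Take $X_\ell=A_1TT^TA_2$ for a single hashing sketch $T$ of width $N_\ell w_\ell$, which has one nonzero entry per row [25]. The first bound of Lemma 2 still holds, and in this case the proof uses nothing else about $X_\ell$.

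## 4 A communication bound

Alice holds $G$ and Bob holds $H$, both in $\{\pm1\}^{a\times n}$. They communicate, and then each privately writes an $a\times a$ matrix. The *sum* of these two matrices should approximate $GH^T$. This models a write-only tape, since neither party has to learn the answer.

**Lemma 5** *Let $G$ and $H$ be independent and uniform. Suppose a deterministic protocol exchanges at most $an/6$ bits, after which Alice writes $P_A$ and Bob writes $P_B$. Put $R=GH^T-P_A-P_B$. Then each of the events*
$$\|R\|_F\ge\frac{a\sqrt n}8,\qquad\qquad|R|_2\ge\frac{\sqrt{a\max(a,n)}}8$$
*has probability greater than $0.002$.*

For $a=1$ this is a form of the Gap-Hamming lower bound of Chakrabarti and Regev [8]. Like Vidick [27] and Sherstov [24], we show that inner products remain spread out on large rectangles. Conditioning on a prefix of one input and a suffix of the other is a device from direct sum theorems [3].

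**Proof:** Let $\Pi$ be the transcript. Given $\Pi$, the inputs $G$ and $H$ are independent. Draw $G'$ and $H'$ afresh and independently from their conditional distributions. Each of the pairs $(G,H)$, $(G',H)$, $(G,H')$, $(G',H')$ is uniformly distributed, and all four produce the transcript $\Pi$. The matrices $P_A$ and $P_B$ therefore cancel in the alternating sum
$$Y:=R(G,H)-R(G',H)-R(G,H')+R(G',H')=(G-G')(H-H')^T.$$

Fix a row $g$ of $G$ and a row $h$ of $H$. Write $\mathbb E_\Pi$ for expectation given $\Pi$, and put $\bar g=g-\mathbb E_\Pi g$ and $\bar h=h-\mathbb E_\Pi h$. The corresponding entry of $Y$ has conditional second moment $4\,\mathbb E_\Pi\langle\bar g,\bar h\rangle^2$.

Reveal $g$ from the left and $h$ from the right:
$$u_l=\mathbb E_\Pi(g_l\mid g_1,\dots,g_{l-1}),\qquad v_l=\mathbb E_\Pi(h_l\mid h_{l+1},\dots,h_n).$$
Put $\xi_l=g_l-u_l$ and $\zeta_l=h_l-v_l$. Given $\Pi$, the products $\xi_l\zeta_l$ are mutually orthogonal. Moreover, $\xi_l$ is orthogonal to $\bar g_j$ for $j<l$, and $\zeta_l$ is orthogonal to $\bar h_j$ for $j>l$. So only the term $j=l$ survives in
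$$\mathbb E_\Pi\big[\langle\bar g,\bar h\rangle\,\xi_l\zeta_l\big]=\sum_j\mathbb E_\Pi[\bar g_j\xi_l]\;\mathbb E_\Pi[\bar h_j\zeta_l]=\mathbb E_\Pi\xi_l^2\;\mathbb E_\Pi\zeta_l^2.$$
The right side equals $\mathbb E_\Pi(\xi_l\zeta_l)^2$. Bessel's inequality now gives
$$\mathbb E_\Pi\langle\bar g,\bar h\rangle^2\ge\sum_l(1-\mathbb E_\Pi u_l^2)(1-\mathbb E_\Pi v_l^2)\ge n-\sum_l\mathbb E_\Pi(u_l^2+v_l^2).$$

A random sign with mean $u$ has entropy at most $1-u^2/(2\ln2)$ bits. By the chain rule, $\sum_l\mathbb Eu_l^2\le2\ln2\cdot I(g;\Pi)$, and likewise for $h$. All $2a$ rows are independent, so their mutual informations with $\Pi$ sum to at most $I(G,H;\Pi)\le an/6$. Summing over the $a^2$ pairs of rows,
$$\mathbb E\|Y\|_F^2\ge4\Big(a^2n-2\ln2\cdot\frac{a^2n}6\Big)\ge3a^2n.$$

Since $\mathbb E\langle g,h\rangle^4\le3n^2$, we have $\mathbb E\|GH^T\|_F^4\le3a^4n^2$. Minkowski's inequality then gives $\mathbb E\|Y\|_F^4\le768a^4n^2$. By the Paley–Zygmund inequality,
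$$\mathrm{Prob}\big(\|Y\|_F\ge a\sqrt n/2\big)\ge(11/4)^2/768>0.009.$$
The rank of $Y$ is at most $\min(a,n)$, so on this event also $|Y|_2\ge\sqrt{a\max(a,n)}/2$. In either norm, one of the four errors is at least a quarter of $Y$. The four errors have the same distribution, and the lemma follows. ◇

## 5 Tightness and open problems

In the lower bounds, the algorithm has free access to random bits. It may write triples $(i,j,x)$ at any time, and $P_{ij}$ is the sum of the values written for $(i,j)$.

Suppose the stream lists the entries of $G$ first, followed by entries known to Bob. Then $t$ passes with $S$ bits of memory yield a protocol as in Section 4 with at most $2tS$ bits. We may fix the random bits by averaging. All instances below are padded with zeros, and we ignore any output outside the relevant block.

**Proof of Theorem 2:** Let $a,n\ge\rho$ and $c_2=1+3c_0$. Apply the Fact with $X=I_a$, $k=a$ and $u=8$. It shows that, except with probability $e^{-8}$,
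$$\nu_\rho(G)\le c_2\sqrt{an/\rho}.$$
The same holds for $H$. So with probability greater than $0.998$, both bounds hold and the algorithm is accurate. Put $K=9c_2^2$ and $\epsilon_0=1/K$.

*The first term.* Take $a=m$, $A_1=G$ and $A_q=H^T$, and let the other factors be $I_n$. Since $\nu_\rho(I_n)=\sqrt{n/\rho}$, we have $\Lambda\le c_2^2\,m\,(n/\rho)^{q/2}$.

- For the 2-norm, take $n=\lfloor\rho(K\epsilon)^{-2/q}\rfloor$. Then $\epsilon\Lambda\le m/9$.
- For the F-norm, take $n=\lfloor\rho(K\epsilon)^{-2/(q-1)}\rfloor$. Then $\epsilon\sqrt\rho\,\Lambda\le m\sqrt n/9$.

In both cases Lemma 5 forces $2tS>mn/6$.

*The second term.* Take $a=\rho$, $n=\lfloor\rho(K\epsilon)^{-2}\rfloor$, $A_1=G$ and $A_2=H^T$, and let the other factors be $I_\rho$. Then $\Lambda\le c_2^2n$, so $\epsilon\Lambda\le\sqrt{\rho n}/9$. In either norm, Lemma 5 forces $2tS>\rho n/6$.

*One pass.* We follow [9]. Let $A_1=G$ be $m\times n$, where $n=\rho\lfloor(K\epsilon)^{-2}\rfloor$. Split its columns into blocks of size $\rho$. Bob chooses the $n\times\rho$ matrix $A_2$ that selects one block, and the other factors are $I_\rho$.

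Bob can recover what Alice wrote on the tape by also finishing the run with $A_2=0$, since the total output must then be zero. In either norm, he obtains the selected block with Frobenius error at most
$$\epsilon\sqrt\rho\,\Lambda\le\epsilon c_2\sqrt{mn}\le\sqrt{m\rho}/9.$$
So at most a fraction $1/81$ of his signs are wrong. Including the failure probabilities, he predicts the entries of $G$ from $S$ bits with average error below $0.02$. Fano's inequality gives $S=\Omega(mn)$. ◇

**Proof of Corollary 3:** For the upper bound, apply Theorem 1 with $q=2$, $\rho=1$ and $\epsilon=1/\sqrt{sm}$, noting that $\Lambda\le mn$. The memory is $O(m\sqrt{sm}+sm\log^3 2m)$. The first term dominates in the stated range of $s$.

For the lower bound, suppose the error is at most $\lambda n\sqrt{m/s}$, where $\lambda\ge1$ is a constant. Let $d=\lfloor\sqrt{sm}/(17\lambda)\rfloor$, and let $G$ and $H$ be $m\times d$. Form $A$ from $\lfloor n/d\rfloor$ copies of $G$ placed side by side, and form $B^T$ from $H$ in the same way. Then $AB=\lfloor n/d\rfloor GH^T$. The algorithm therefore approximates $GH^T$ with 2-norm error at most $2d\lambda\sqrt{m/s}<m/8$. Lemma 5 gives $2tS>md/6$. ◇

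Several questions remain. We do not know whether the factor $\log^3(2\rho/\epsilon)$ is needed, and we have not optimized the dependence on $q$. Our bounds concern memory: the algorithm of Corollary 3 does not match the $O(sm^2)$ running time of the second algorithm in [13]. Finally, we have used one parameter $\rho$ for all the factors. When the outer factors have much smaller stable rank than the inner ones, passes beyond the second may help, and it would be interesting to know by how much.

## Appendix

We prove Lemma 3. Write $\nu=\nu_\rho$ and $w=w_0=3c_0^2q^2\rho$, and let $\|X\|_{(b)}=(\sum_j\sigma_j(X)^b)^{1/b}$. Since $b$ is even, $\|Z\|_{(b)}^b$ is a polynomial of degree $2b$ in the entries of each $T_i$. So in bounding its expectation we may assume that all signs are fully independent.

Fix $X\ne0$. By the Fact, $\nu(XT)/\nu(X)$ is stochastically dominated by $1+c_0\sqrt{(\rho+\Xi)/w}$, where $\Xi$ is a standard exponential variable. Since $(\mathbb E\,\Xi^b)^{1/b}\le b\le2\rho$,
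$$\big(\mathbb E\,\nu(XT)^{2b}\big)^{1/2b}\le\big(1+c_0\sqrt{3\rho/w}\big)\nu(X)=(1+1/q)\,\nu(X).$$
Applying this once on each side of $A_i$ gives $(\mathbb E\,\nu(C_i)^{2b})^{1/2b}\le(1+1/q)^2$ for every $i$.

The $C_i$ with $i$ odd are mutually independent, and so are those with $i$ even. Also $\nu(Z)\le\prod_i\nu(C_i)$. The Cauchy–Schwarz inequality, applied to the odd and even products, gives
$$\big(\mathbb E\,\nu(Z)^b\big)^{1/b}\le(1+1/q)^{2q}\le e^2.$$
Next, $\|Z\|_{(b)}^b\le|Z|_2^{b-2}\|Z\|_F^2\le\rho\,\nu(Z)^b$, and $\rho^{1/b}\le2$. Hence $(\mathbb E\|Z\|_{(b)}^b)^{1/b}\le2e^2$, and this bound carries over to $2b$-wise independent signs. In particular, $\mathbb E\|Z\|_{(b)}^2\le4e^4$.

For $b\ge2$, the uniform smoothness inequality of Ball, Carlen and Lieb [2] implies
$$\tfrac12\big(\|X+Y\|_{(b)}^2+\|X-Y\|_{(b)}^2\big)\le\|X\|_{(b)}^2+(b-1)\|Y\|_{(b)}^2.$$
Let $Z_1,\dots,Z_{N_0}$ be the copies at level 0, and let the $\varepsilon_j$ be independent random signs. Symmetrization, followed by induction on the inequality above, gives
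$$\mathbb E|E_0|_2^2\le\frac4{N_0^2}\,\mathbb E\Big\|\sum_j\varepsilon_jZ_j\Big\|_{(b)}^2\le\frac{4(b-1)}{N_0}\,\mathbb E\|Z\|_{(b)}^2\le\frac{16e^4b}\theta.\qquad\diamond$$
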